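# Karma Revisited: A Short Proof of the Incentive Guarantees for α = 0

Claude

*Autonomous unpublished manuscript*

## Abstract

Karma divides a resource among users whose demands change over time, favoring those who have received the least so far. Its guarantees are proved for a divisible resource, no guaranteed share ($\alpha=0$), and credits that never run out. In that setting, over-reporting never pays. Lying improves a single user's useful allocation by a factor of at most $3/2$ when fair shares are equal, and a coalition's by a factor of at most $2$ for any fair shares.

We give a short, self-contained proof of these guarantees in the same setting. It compares the water levels of the truthful and deviating runs, then sums an inequality about one user in one quantum. This shows that a coalition gains no more than the part of its truthful allocation that it declines to request. With equal fair shares, a single user gains at most half of that amount.

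## 1 Introduction

A mechanism that is fair over time must remember past allocations, and this memory can be exploited: a user who takes less today has higher priority tomorrow. Vuppalapati et al. [1] show that their mechanism, Karma, limits such manipulation. Their central theoretical result has three parts [1, Lemmas 1 and 2, Theorem 3]:

- No user or coalition benefits from over-reporting.
- With equal fair shares, a single user gains a factor of at most $3/2$.
- With any fair shares, a coalition gains a factor of at most $2$.

The statements about coalitions and unequal shares are proved in a companion paper [2]. The analysis assumes a divisible resource, $\alpha=0$, and sufficient credits. We make the same assumptions.

The difficulty is that one lie can alter every later allocation. Our observation is that, in each quantum, one comparison controls all these changes. Each run of Karma fills users up to a common *water level*. Give each user the larger of its cumulative allocations in the truthful and deviating runs. Apart from the direct effect of that user's current lie, this maximum grows by no more than the user receives in the run with the higher level.

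Summing this observation handles over-reporting, under-reporting, coalitions and unequal shares together. One further step, whose idea comes from [1, 2], gives the factor $3/2$. The whole argument is in §A.1–A.2 and uses no outside result. For completeness, we also prove the other guarantees stated in [1, §3.3].

## 2 Motivation

**The existing argument.** The proofs in [1, Appendix A] and [2, §3] have four stages.

1. An exchange lemma compares a user who receives more under the deviation with one who receives less.
2. The growth of the total excess allocation is bounded by contradiction, by finding an exchange pair across the set of users who are ahead. This stage assumes that nobody over-reports.
3. Over-reports are removed one at a time, starting with the last. Each removal introduces an auxiliary run.
4. A second user is shown to gain as much as the liar, which gives $3/2$.

Coalitions and weights receive a separate treatment in [2, §5.1]. We replace the first three stages and that separate treatment with one direct lemma. The lemma is symmetric in the two runs, so over-reporting and under-reporting are mirror images and only one needs an argument.

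**What the water levels reveal.** Consider the manipulation found by Freeman et al. [3], which also appears in [1, Figure 4]. There are $8$ slices per quantum. Over three quanta, users A, B and C demand $(8,8,8)$, $(8,0,8)$ and $(0,8,0)$. User A reports $0$ in the first quantum, giving up $4$ slices. The table lists cumulative allocations. Levels are in slices, and the higher one is in bold.

| Quantum | Truthful level | Deviating level | Truthful totals | Deviating totals | Maximum |
|---|---|---|---|---|---|
| 1 | 4 | **∞** | (4, 4, 0) | (0, 8, 0) | (4, 8, 0) |
| 2 | **6** | 4 | (6, 4, 6) | (4, 8, 4) | (6, 8, 6) |
| 3 | 9 | **10** | (9, 9, 6) | (10, 10, 4) | (10, 10, 6) |

After the lie, each entry of the last column grows by at most what the higher-level run allocates to that user. The sum of the maxima therefore grows by at most $8$ per quantum. It never exceeds the truthful total by more than the $4$ slices A gave up.

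## 3 Karma

### 3.1 Preliminaries

There are $n\ge2$ users with fair shares $f_i>0$. In each quantum, a divisible pool of size $F=\sum_i f_i$ is available. In quantum $t$, user $i$ has demand $d_i^t\ge0$ and receives $r_i^t$. Its cumulative allocation is $R_i^t=\sum_{s\le t}r_i^s$, with $R_i^0=0$. We write $z^+=\max(z,0)$.

A coalition $K$, possibly a single user, may submit arbitrary reports $\hat d_i^t\ge0$. All other users keep $\hat d_i^t=d_i^t$. Hats mark the quantities of this *deviating run*. Only slices up to the true demand are useful, so the coalition's useful allocations in the two runs are

$$U^t=\sum_{i\in K}R_i^t,\qquad \hat U^t=\sum_{i\in K}\sum_{s\le t}\min(\hat r_i^s,d_i^s).$$

We measure a lie by the amounts it *wastes* and *yields*:

$$x_i^t=(\hat r_i^t-d_i^t)^+,\qquad y_i^t=(r_i^t-\hat d_i^t)^+ .$$

Let $X^t$ and $Y^t$ be their sums over all users and all quanta up to $t$. Nobody receives more than its report, so both amounts vanish outside $K$. Hence

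$$\hat U^t-U^t=\sum_{i\in K}(\hat R_i^t-R_i^t)-X^t,\qquad Y^t\le U^t. \tag{1}$$

### 3.2 Karma as water-filling

When $\alpha=0$, all users receive the same initial and free credits, and user $i$ pays $F/(nf_i)$ credits per slice. Serving the borrower with the most credits thus means serving the one with the smallest $R_i/f_i$. Karma raises these ratios together until demands are met or the pool is empty:

$$r_i^t=\min\bigl\{d_i^t,\ (f_i\lambda^t-R_i^{t-1})^+\bigr\}. \tag{2}$$

The *water level* $\lambda^t$ is the largest value in $[0,\infty]$ for which these amounts sum to at most $F$. Their sum is continuous and nondecreasing in the level, so the total allocated is $\min(F,\sum_i d_i^t)$. Every run therefore satisfies:

- **(a)** If $r_i^t<d_i^t$, then $\lambda^t<\infty$ and $R_i^t\ge f_i\lambda^t$.
- **(b)** If $r_i^t>0$, then $R_i^t\le f_i\lambda^t$.
- **(c)** $\sum_i r_i^t\le F$, with equality if $\lambda^t<\infty$.

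### 3.3 Properties & Guarantees

Throughout this subsection, the resource is divisible, $\alpha=0$, and credits never run out. Fair shares are arbitrary unless stated otherwise. Full proofs are in Appendix A.

The first two guarantees concern a single quantum. They are [1, Theorems 1 and 2], together with their extensions to coalitions.

**Theorem 1.** *Each quantum's allocation is Pareto efficient for the reported demands.*

**Theorem 2 (online strategy-proofness).** *If all reports before quantum $t$ are truthful, no coalition can raise its useful allocation in quantum $t$ by lying in that quantum.*

The main theorem concerns lies spread over any number of quanta.

**Theorem 3.** *For every coalition, every sequence of reports and every $T$,*

$$\hat U^T\le U^T+Y^T.$$

*If the coalition is a single user and fair shares are equal, then*

$$\hat U^T\le U^T+\tfrac12Y^T.$$

The reasoning of §2 shows that the combined lead of all users who are ahead in the deviating run is at most the amount wasted plus the amount yielded. Wasted slices are not useful, so only the yielded amount can become a gain. A lone liar, moreover, advances only when another user's lead is at least as large as its own.

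The incentive guarantees of [1] follow at once.

**Corollary 4.** *For every coalition, every sequence of reports and every $T$:*

1. *Replacing all over-reports by the true demands does not lower $\hat U^T$. In particular, a coalition that never under-reports has $\hat U^T\le U^T$.*
2. *$\hat U^T\le2U^T$.*
3. *$\hat U^T\le\frac32U^T$ if the coalition is a single user and fair shares are equal.*

The remainder of [1, Lemma 2] says that under-reporting is unsafe without knowledge of future demands. We state this precisely.

**Proposition 5.** *Consider a single user who only under-reports.*

1. *If its lies first change the allocation in quantum $q$, and the other users demand nothing after $q$, then $\hat U^T<U^T$ for all $T\ge q$.*
2. *For $n\ge3$ and equal fair shares, there is an under-report that is profitable against one sequence of the others' demands and loses a factor of $(n+2)/2$ against another.*

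The last guarantee is fairness [1, Theorem 4].

**Theorem 6.** *Given the past allocations and current reports, Karma maximizes $\min_i R_i^t/f_i$ among allocations that respect the reports and the pool size.*

### 3.4 Discussion

The following variants are not needed above. They are verified in §A.5.

**Whole slices.** The proofs in [1] treat slices as divisible, and their exchange lemma can fail by one slice otherwise. With whole slices and a fixed tie-breaking order, our argument still gives $\hat U^T\le U^T+Y^T$, and hence parts 1 and 2 of Corollary 4. For a single user with equal shares, it gives $\hat U^T\le U^T+(Y^T+1)/2$. We do not remove the extra half slice.

**Guaranteed floors.** The mechanism of [2] prioritizes by cumulative allocation but guarantees each user $\min(d_i^t,\alpha f_i)$. Theorem 3 and Corollary 4 hold for it, for all $\alpha\in[0,1]$, with the same proof.

**Karma with $\alpha>0$.** Karma differs from that mechanism because a donor earns credits only when its slices are borrowed. This case is left open in [1]. Assume equal shares, a divisible resource and sufficient credits. Then Theorem 2 remains true, but for every $\alpha\in(0,1]$ there is an instance in which over-reporting pays. Theorem 3 therefore does not extend to Karma with $\alpha>0$.

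## 4 Related Work

**Dynamic max-min fairness.** The closest works are [1] and [2], and we know of no simpler earlier proof than theirs. The bounds $3/2$ and $2$ are theirs. So are two ideas we retain: bounding $\sum_i(\hat R_i^t-R_i^t)^+$, and finding a second user who shares the liar's gain. Our contribution is the symmetric, user-by-user proof of Lemma 7 for arbitrary reports, and the resulting bound in terms of $Y^T$. The single-user factor is at least $\sqrt2$ in the worst case [2], and we do not narrow this gap.

**Water-filling and comparison arguments.** Formulas like (2) are standard, and [3] uses one for proportional sharing with constraints. Bounding an $L^1$ distance through a pointwise maximum and a conserved total is the idea behind the Crandall–Tartar lemma [5]. We borrow that idea but do not invoke the lemma.

**Later work on Karma.** Fikioris, Banerjee and Tardos [6] prove utility guarantees for dynamic max-min fairness under random values, which is a different question. Zahedi and Freeman [4] study credit-based fairness axioms and list Karma's online strategy-proofness for $\alpha>0$ as open. Section 3.4 answers this under the assumptions given there.

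## 5 Conclusion

For a divisible resource with $\alpha=0$ and sufficient credits, Karma's incentive guarantees follow from asking, in each quantum, which of two runs has the higher water level. The proof also shows that any gain from lying is bounded by the truthful allocation given up. Determining the exact single-user factor in $[\sqrt2,3/2]$ remains a natural next step.

## A Proofs

### A.1 Comparing two runs

Fact (a) for the truthful run and fact (b) for the deviating run give

$$r_i^t<\min(\hat r_i^t,d_i^t)\quad\Longrightarrow\quad \lambda^t<\infty\ \text{ and }\ \hat R_i^t-R_i^t\le f_i(\hat\lambda^t-\lambda^t). \tag{3}$$

This holds for any two report sequences. So does its *mirror image*, obtained by exchanging the runs. That exchange also swaps $x$ with $y$.

**Lemma 7.** *For every $T$, $\ \sum_i(\hat R_i^T-R_i^T)^+\le X^T+Y^T$.*

*Proof.* Let $M_i^t=\max(R_i^t,\hat R_i^t)$. In a quantum with $\hat\lambda^t\le\lambda^t$, every user satisfies

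$$M_i^t-M_i^{t-1}\le r_i^t+x_i^t. \tag{4}$$

Indeed, if $r_i^t\ge\min(\hat r_i^t,d_i^t)=\hat r_i^t-x_i^t$, then neither of the user's two totals grows by more than $r_i^t+x_i^t$. Otherwise (3) gives $\hat R_i^t\le R_i^t$, so $M_i^t=R_i^t\le M_i^{t-1}+r_i^t$.

In a quantum with $\hat\lambda^t>\lambda^t$, the mirror image of (4) gives $M_i^t-M_i^{t-1}\le\hat r_i^t+y_i^t$. Here $\lambda^t$ is finite, so $\sum_i\hat r_i^t\le F=\sum_i r_i^t$ by (c).

Thus, in every quantum,

$$\sum_i(M_i^t-M_i^{t-1})\le\sum_i(r_i^t+x_i^t+y_i^t).$$

Sum over $t\le T$ and use $M_i^T-R_i^T=(\hat R_i^T-R_i^T)^+$. ∎

### A.2 Proof of Theorem 3 and Corollary 4

*Proof of Theorem 3.* The first bound is immediate from (1) and Lemma 7.

For the second, let $K=\{i\}$ and let all fair shares equal $f$. Let $t\le T$ be the last quantum with $r_i^t<\min(\hat r_i^t,d_i^t)$. If there is none, then $\hat U^T\le U^T$ and we are done.

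By (3) and (c), the truthful run uses the whole pool in quantum $t$. Since $\hat r_i^t>r_i^t$, some $j\ne i$ has $\hat r_j^t<r_j^t\le d_j^t=\hat d_j^t$. Applying (3) to $i$ and its mirror image to $j$ gives

$$\hat R_i^t-R_i^t\ \le\ f(\hat\lambda^t-\lambda^t)\ \le\ \hat R_j^t-R_j^t .$$

Lemma 7 now gives $2(\hat R_i^t-R_i^t)\le X^t+Y^t$. By the choice of $t$ and by (1),

$$\hat U^T-U^T\le\hat U^t-U^t\le\tfrac12(X^t+Y^t)-X^t\le\tfrac12Y^T.\qquad∎$$

*Proof of Corollary 4.* Parts 2 and 3 follow from $Y^T\le U^T$.

For part 1, apply Theorem 3 with $\bar d=\min(d,\hat d)$ in the role of the true demands. Nothing is yielded, since $\bar d\le\hat d$, so reporting $\hat d$ is no better than reporting $\bar d$. In both runs every allocation is at most $\hat d$. Its useful part is therefore the same whether measured against $\bar d$ or against $d$. ∎

### A.3 Proofs of the single-quantum guarantees

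*Proof of Theorem 1.* Nobody receives more than its report, and the total allocated is the smaller of $F$ and the sum of the reports. ∎

*Proof of Theorem 2.* The runs share their history. In quantum $t$, both therefore give user $i$ the smaller of its report and $c_i(\lambda)$, where $\lambda$ is that run's level and $c_i$ is the same nondecreasing function.

If $\hat\lambda^t\le\lambda^t$, then $\min(\hat r_i^t,d_i^t)\le\min(c_i(\lambda^t),d_i^t)=r_i^t$ for every $i$. If $\hat\lambda^t>\lambda^t$, the truthful run uses the whole pool, and each user outside $K$ receives at least as much under the deviation. So $K$ receives no more. ∎

*Proof of Theorem 6.* Let $i$ minimize $R_i^t/f_i$ under Karma. An allocation with a larger minimum must give $i$ more, so $r_i^t<d_i^t$. By (a) and (c), $\lambda^t\le R_i^t/f_i$ and Karma uses the whole pool. The other allocation must then give some $j$ less than $r_j^t$. By (b), this leaves $j$ with a ratio below $\lambda^t$, a contradiction. ∎

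### A.4 Proof of Proposition 5

*Part 1.* The runs enter quantum $q$ with equal totals, and $\hat d^q\le d^q$, so $\hat\lambda^q\ge\lambda^q$. Every other user receives at least as much under the deviation, while the total allocated is no larger. Since the allocations differ, the liar receives strictly less. After $q$, truthful reporting earns $\min(d_i^t,F)$ per quantum, which no useful allocation exceeds.

*Part 2.* We use the example of [1]. All fair shares are $1$. User A demands $(n,n,n)$ and reports $(0,n,n)$.

Suppose B demands $(n,0,n)$, C demands $(0,n,0)$, and the rest demand nothing. Then A receives $(n/2,n/4,3n/8)$ when truthful and $(0,n/2,3n/4)$ when lying. Its total rises from $9n/8$ to $5n/4$.

Suppose instead that every other user demands $(0,1,1)$. Then A receives $(n,1,1)$ when truthful and $(0,1,1)$ when lying. Its total falls from $n+2$ to $2$. ∎

### A.5 Proofs for the variants

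**Whole slices.** Let $F$ and all demands and reports be integers. List the pairs $(i,k)$, for $k\ge1$, by increasing $(k-1)/f_i$, breaking ties by the fixed user order. The pair $(i,k)$ stands for user $i$'s $k$-th slice overall, and Karma serves the requested pairs in list order.

Let $\ell_i(\lambda)$ count user $i$'s pairs among the first $\lambda$. Then (2), (a)–(c) and (3) hold with levels in $\{0,1,\dots,\infty\}$ and $\ell_i(\lambda)$ in place of $f_i\lambda$. Lemma 7 is unchanged because $\ell_i$ is nondecreasing.

With equal shares the list cycles through the users, so $\ell_i(\hat\lambda)-\ell_i(\lambda)$ varies by at most one across users. The last step of Theorem 3 then starts from $2(\hat R_i^t-R_i^t)\le X^t+Y^t+1$.

**Guaranteed floors.** The allocation is

$$r_i^t=\min\{d_i^t,\ \max(\alpha f_i,\ f_i\lambda^t-R_i^{t-1})\}.$$

Facts (a) and (c) still hold, and (b) holds whenever $r_i^t>\alpha f_i$. The hypothesis of (3) implies $\hat r_i^t>r_i^t\ge\alpha f_i$, so (3) holds too. Sections A.1–A.2 use (b) only through (3).

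**Karma with $\alpha>0$.** If user $i$ has $k_i$ credits before borrowing begins, it receives $\min\{d_i^t,\ \alpha f+(k_i+\lambda)^+\}$. Here $\lambda\in\mathbb R\cup\{\infty\}$ is the largest value that the pool permits. This has the form used in the proof of Theorem 2, so that proof applies.

For the counterexample, take four users and choose units so that $\alpha f=8$. Karma lends donated slices before shared ones, starting with the donor who has the fewest credits. Lending a slice earns one credit, and borrowing one costs one. User 1 reports $16$ in quantum 1 and is truthful afterward. The table shows balances after each quantum, omitting the initial and free credits common to all users.

| Quantum | True demands | Credits, truthful | Credits, deviating |
|---|---|---|---|
| 1 | (8, 0, 8, 8) | (0, 0, 0, 0) | (−8, 8, 0, 0) |
| 2 | (0, 16, 0, 8) | (4, −8, 4, 0) | (0, 0, 0, 0) |
| 3 | (0, 12, 8, 0) | (4, −12, 4, 4) | (2, −4, 0, 2) |

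All demands so far are met in both runs. In quantum 4, let the demands be $(F,0,F,0)$. In the truthful run, users 1 and 3 have equal credits, so user 1 receives $F/2$. In the deviating run, user 1 has two more credits than user 3 and receives $F/2+1$. The over-report has raised its useful allocation by one unit. ∎
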